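# The Sample Complexity of Large-Scale Contextual Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual market, values are a function of the contexts of buyers and goods, and one hopes to learn an equilibrium from a sample much smaller than the market. We determine when this is possible, and at what rate, for linear Fisher markets in which both buyers and goods follow unknown distributions. Let $D(\gamma)$ be the largest number of buyer–good pairs that can be priced so that each buyer prefers her own good to the others by a factor $e^\gamma$. For every valuation function with values in $[1,K]$, the minimax Nash Gap from $T$ samples is, up to factors depending only on $K$, the scale $\gamma$ at which $D(\gamma)-1$ crosses $\gamma T$. No continuity, rank or dimension is assumed, and no logarithmic factor is lost. The upper bound comes from averaging small random submarkets, at a cost independent of the numbers of buyers and goods. The same quantity bounds from below the size of any network that can represent approximate equilibria.

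## 1 Introduction

A market equilibrium consists of prices and an allocation such that every buyer receives a best affordable bundle and every good is sold. In a linear Fisher market it solves the Eisenberg–Gale convex program [2]. Standard solvers read the whole table of values [4], which is impossible when both the number $n$ of buyers and the number $m$ of goods are very large.

Ma et al. [1] introduced *contextual markets* to avoid this cost. A buyer and a good have contexts $b$ and $g$, and the value is a known function $v(b,g)$. Their method, MarketFCNet, trains an allocation network on sampled buyers and is evaluated by a duality gap that they call the *Nash Gap*. The evidence for its accuracy is experimental, and every training step visits all goods. They leave open the case in which both buyers and goods follow distributions.

The underlying question is which valuation functions allow an equilibrium to be learned from a small sample. Having contexts is not enough, since any market becomes contextual when indices are used as contexts. Low rank and clusterability are natural sufficient conditions to try [8], but we will see that neither is necessary.

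This paper answers the question for linear utilities with values in a bounded range. The only obstacle to learning is a large collection of *niches*, that is, buyer–good pairs that behave as separate markets at suitable prices. Their maximum number $D(\gamma)$ acts as the effective number of goods at accuracy $\gamma$. We make three contributions.

- We give a learner, MarketBag, whose expected Nash Gap from $T$ sampled buyers and $T$ sampled goods is $O(\gamma+D(\gamma)/T)$, simultaneously for all $\gamma$. It does not need to know $D$, $n$ or $m$.
- We prove a matching lower bound for each individual valuation function. We also show that any parameterization of $\varepsilon$-approximate equilibria needs $\Omega(D(O(\varepsilon)))-O(1)$ bits.
- We derive sharp rates for standard models. The rate is $T^{-2/(k+2)}$ for the softplus valuations of [1] on $k$-dimensional contexts, and $T^{-2/(k+1)}$ for rank-$k$ valuations.

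## 2 Related Works

**Large and sampled markets.** Kroer et al. [8] solve clustered or low-rank abstractions and bound the resulting error by the error in the value matrix. Markets with a continuum of goods are studied in [5, 6]. Liao, Gao and Kroer [7] prove finite-sample bounds for them, including a fast rate for the dual objective. These results allow zero values, but they sample only goods, and their bounds grow polynomially with the number of buyers. I know of no earlier characterization of sample complexity by the valuation function.

**Statistical optimal transport.** Rates for the empirical transport cost follow from covering numbers of the dual potentials [9, 10]. Fat-shattering bounds are known when one side is finite [11]. The Nash Gap requires more than a cost estimate, since we must allocate and price unseen buyers and goods. Lemma 1 below tests an empirical problem against a regularized population solution, an idea from regularized transport [12, 13].

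**Averaging subsamples.** Bagging is due to Breiman [15], and it stabilizes arbitrary algorithms [16]. Fatras et al. [14] average minibatch transport plans and control their marginals on the sample. Proposition 3 controls marginals on the population, using the Hoeffding decomposition [17].

**Combinatorial dimensions.** Scale-sensitive dimensions characterize the learning of real-valued functions [18]. Our dimension is a margin version of the tropical rank [19] of $\log v$. The lower bound uses Assouad's method [20].

## 3 Contextual Market Modelling

Let $\mathcal B$ and $\mathcal G$ be arbitrary sets of contexts, and let $v:\mathcal B\times\mathcal G\to[1,K]$ with $K\ge2$. Write $c=\log v$ and $L=\log K$.

A *market* is a pair $(\mu,\nu)$ of probability distributions with finite supports, of arbitrary sizes $n$ and $m$. Here $\mu(b)$ is the budget of buyer $b$ and $\nu(g)$ is the supply of good $g$. We write $E_b$ and $E_g$ for averages under $\mu$ and $\nu$, and $E$ for the average under both. We write $\mathbb E$ for expectation over samples and internal randomness.

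An allocation $x$ gives buyer $b$ the amount $\mu(b)\nu(g)x(b,g)$ of good $g$. *Market clearance* means $E_b\,x(b,g)=1$ for all $g$, and the *price constraint* is $E_g\,p(g)=1$. The Log Nash Welfare, Log Fixed-price Welfare and Nash Gap of [1] are, after removing a common constant,
$$
\mathrm{LNW}(x)=E_b\log E_g[vx],\qquad
\mathrm{LFW}(p)=E_b\log\max_{g\in\operatorname{supp}\nu}\frac{v(b,g)}{p(g)},\qquad
\mathrm{NG}=\mathrm{LFW}-\mathrm{LNW}.
$$
Under the two constraints, $\mathrm{NG}\ge0$, with equality exactly at equilibria [1]. As in [1], an arbitrary positive pair $(x,p)$ is evaluated after projection to $(x/E_bx,\ p/E_gp)$.

A *learner* knows $v$ and receives $T$ independent samples from each of $\mu$ and $\nu$. It outputs positive functions $x$ on $\mathcal B\times\mathcal G$ and $p$ on $\mathcal G$. The minimax Nash Gap is
$$
\mathrm{NG}^*(T)=\inf_{\text{learners}}\ \sup_{\mu,\nu}\ \mathbb E\,\mathrm{NG}(x,p).
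$$

**Definition 1 (Niche dimension).** Pairs $(b_1,g_1),\dots,(b_d,g_d)$ are *$\gamma$-niches* if there are real numbers $h_i$ such that
$$
c(b_i,g_i)-h_i\ \ge\ c(b_j,g_i)-h_j+\gamma\qquad\text{for all }i\ne j. \tag{1}
$$
The *niche dimension* $D(\gamma)\in\{1,2,\dots,\infty\}$ is the supremum of such $d$.

With $q_i=c(b_i,g_i)-h_i$, condition (1) reads $c(b_j,g_j)-q_j\ge c(b_j,g_i)-q_i+\gamma$. So at prices $e^{q_i}$, every buyer prefers her own good by a factor $e^\gamma$. Niches have distinct buyers and distinct goods. Define the *critical scale*
$$
\gamma_T=\sup\big(\{0\}\cup\{\gamma\in(0,1]:D(\gamma)-1\ge\gamma T\}\big).
$$

Throughout, $c_0$ and $C_0$ denote positive absolute constants, and $C_K$ denotes a quantity bounded by a fixed polynomial in $K$.

**Theorem 1 (Main theorem).** For every valuation function $v$ with values in $[1,K]$ and every $T\ge1$,
$$
c_0\,\gamma_T\ \le\ \mathrm{NG}^*(T)\ \le\ C_K\,\gamma_T .
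$$

In particular, $\mathrm{NG}^*(T)\to0$ if and only if $D(\gamma)$ is finite for every $\gamma>0$. For $\varepsilon\le1/C_0$, the number of samples needed for Nash Gap $\varepsilon$ lies between $c_0(D(C_0\varepsilon)-1)/\varepsilon$ and $C_KD(\varepsilon/C_K)/\varepsilon$. All proofs are in the appendices.

## 4 MarketBag

The equilibrium of a sampled market may assign each buyer very few goods, which says little about how to serve an unseen buyer. We therefore make buyers spread their spending, and then average over many submarkets.

### 4.1 Problem Reformulation

For a market and $\eta\in(0,1]$, add a quadratic penalty to Shmyrev's program [3] for the spending density $\pi$:
$$
\max_{\pi\ge0}\ E[\pi c]-E_g[P\log P]-\frac\eta2E[\pi^2]
\quad\text{s.t.}\quad E_g\pi(b,g)=1,\quad P(g)=E_b\pi(b,g). \tag{2}
$$
At the optimum put $Q=\log P$. For any $b\in\mathcal B$ and $a>0$, define the *level* $h_a(b)$ as the unique solution of
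$$
E_g\big(c(b,g)-Q(g)-h_a(b)\big)_+=a\eta .
$$

**Proposition 1.** Program (2) has a unique solution. It satisfies $\max P\le K\min P$, hence $1/K\le P\le K$, and
$$
\eta\pi=(c-Q-h_1)_+. \tag{3}
$$
If $a\eta\le1$, then $(c-Q-h_a)_+\le2L+1$, $\ h_a\ge-L-1$, and $|h_a(b)-h_a(b')|\le L$.

The niche dimension controls the cost of spreading through the next inequality. If every buyer has a small average surplus, then even the maximum surplus over all buyers has a small average.

**Proposition 2.** Let $\mathcal B_0\subseteq\mathcal B$ be finite, and let $F(b,g)=(c(b,g)-Q(g)-h(b))_+$ for arbitrary functions $Q$ and $h$. If $E_gF(b,g)\le t$ for all $b\in\mathcal B_0$, then for every $\gamma>0$,
$$
E_g\max_{b\in\mathcal B_0}F(b,g)\le2\gamma+8tD(\gamma).
$$

### 4.2 The Algorithm

Fix $N$, and put $M=N+1$ and $\eta=1/M$. A *submarket* consists of lists of $M$ buyers and $M$ goods, indexed $0,\dots,N$, with uniform budgets and supplies. Repeated contexts count as different agents.

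For lists $I$ and $J$ of length $N$, solve (2) in the submarket with buyers $(b,I)$ and goods $(g,J)$. Let $X(b,I;g,J)=\pi(b,g)/P(g)$ be the resulting allocation to the inserted pair.

**Algorithm 1 (MarketBag).** The input is $3N$ sampled buyers and $3N$ sampled goods.

1. Hold out $N$ buyers $b'_1,\dots,b'_N$ and $N$ goods $g'_1,\dots,g'_N$. The remaining $2N$ samples on each side form a *pool*.
2. Draw independent uniform $N$-subsets $I_1,\dots,I_N$ of the buyer pool and $J_1,\dots,J_N$ of the goods pool. Set
$$\bar x(b,g)=N^{-2}\sum_{r,r'}X(b,I_r;g,J_{r'}).$$
3. Let $\phi(b)=1$ if $\frac1N\sum_j\bar x(b,g'_j)<\frac1{2K}$, and $\phi(b)=0$ otherwise. Output
$$\hat x(b,g)=\bar x(b,g)+\phi(b)+\eta.$$
4. Solve (2) in the *base submarket*, formed by the first $M$ members of each pool. Let $\hat h=h_{1+3K^2}$ be its level function. Output
$$\hat p(g)=\max_{i\le N}v(b'_i,g)\,e^{-\hat h(b'_i)}.$$

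Step 3 protects the rare buyers who would otherwise receive almost nothing. Evaluating the output at one pair requires solving $O(N^2)$ concave programs with $O(N^2)$ variables each, whatever $n$ and $m$ are. The analysis assumes exact solutions of these programs.

### 4.3 From Submarkets to the Population

Each submarket clears exactly. The next proposition shows that bagging turns such an identity into approximate clearance on the population, with no stability assumption.

**Proposition 3.** Let $\omega_0,\dots,\omega_N$ be i.i.d. with finite support, and let $X(\omega_0;\omega_1,\dots,\omega_N)$ be symmetric in its last $N$ arguments. Put
$$
Y=\frac1M\sum_{i=0}^NX(\omega_i;\omega_{-i}),\qquad
f(\omega_1,\dots,\omega_N)=\mathbb E_{\omega_0}X(\omega_0;\omega_1,\dots,\omega_N).
$$
Let $F$ be the average of $f$ over $N$ independent uniform $N$-subsets of one i.i.d. pool of size $2N$. Then
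$$
\mathbb E(F-1)^2\le2\,\mathbb E(Y-1)^2+\frac5N\,\mathbb EX^2 .
$$

**Theorem 2.** Let $N\ge6K^2$. For every market and every $\gamma>0$, MarketBag satisfies
$$
\mathbb E\,\mathrm{NG}(\hat x,\hat p)\le C_K\Big(\gamma+\frac{D(\gamma)}N\Big).
$$
The clearing error before projection, $\mathbb E\,E_g(E_b\hat x-1)^2$, obeys the same bound. In both bounds, $D$ may be computed for the restriction of $v$ to the supports of $\mu$ and $\nu$.

The last sentence gives the bound $C_K\min\{n,m\}/N$ for every market.

## 5 Lower Bounds

The following bounds hold for every $v$. They rest on one observation: the projection sells out every good for free, but it cannot correct the prices of niches whose budgets were misestimated.

**Theorem 3 (Samples).** If $\gamma\in(0,1]$ and $D(\gamma)\ge2$, then
$$\mathrm{NG}^*(T)\ge c_0\min\{\gamma,\ D(\gamma)/T\}.$$
This holds even if the learner is given $\nu$.

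**Theorem 4 (Parameters).** Let $0<\varepsilon\le1/C_0$. Suppose a family of $2^S$ positive pairs $(x,p)$ contains, for every market, a pair with Nash Gap at most $\varepsilon$. Then $S\ge d/2-\log_2(d+1)$ for every positive integer $d\le D(C_0\varepsilon)$.

Theorem 4 applies to every architecture whose parameters, including those for prices, occupy $S$ bits. It holds however the parameters are trained.

## 6 Examples

Theorem 1 reduces the minimax rate to a count of niches. The counts below are derived in Appendix A. Constants may depend on $k$ and $K$.

| Valuation function | $D(\gamma)$ for small $\gamma$ | $\mathrm{NG}^*(T)$ |
|---|---|---|
| $m\ge2$ goods, all value vectors in $[1,K]^m$ | $m$ | $\Theta(\min\{1,m/T\})$ |
| $\operatorname{softplus}\langle b,g\rangle$ on $[0,1]^k$ | $\Theta(\gamma^{-k/2})$ | $\Theta(T^{-2/(k+2)})$ |
| $\langle b,g\rangle$ on $[1,2]^k$, $k\ge2$ | $\Theta(\gamma^{-(k-1)/2})$ | $\Theta(T^{-2/(k+1)})$ |
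| Values in $\{1,2\}$, induced matchings of $\{v=2\}$ of size at most $r$, $r\ge1$ | at most $2r/\gamma$ | $O(\sqrt{r/T})$ |

The second row, with $k=5$, is the valuation function used with uniform contexts in [1]. For linear utilities, over all budgets and supplies, it needs $\Theta(\varepsilon^{-7/2})$ samples and $\Omega(\varepsilon^{-5/2})$ bits of parameters.

The last row shows that geometric structure is unnecessary. A uniformly random $n\times n$ table with entries in $\{1,2\}$ has, with high probability, pairwise distant rows and no induced matching larger than $O(\log n)$. It cannot be clustered accurately, yet $O(\varepsilon^{-2}\log n)$ samples suffice for every choice of budgets and supplies.

## 7 Conclusions and Future Work

For linear contextual markets with values in a bounded range, one combinatorial quantity determines the minimax Nash Gap, and the optimal rate is attained while sampling both sides of the market.

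Three questions remain. We have not optimized the polynomial dependence on $K$. We do not treat the general concave homogeneous utilities of [1], where complementarities may require a different dimension. Finally, it would be useful to know whether gradient training of a single network attains the rate $\gamma_T$.

## Appendix A. Derivation of the Niche Dimension in the Examples

**Smooth valuations.** Let $\mathcal B,\mathcal G\subset\mathbb R^k$ be compact and convex, and let $c$ be $C^2$ near $\mathcal B\times\mathcal G$. We show that $D(\gamma)=O(\gamma^{-k/2})$, and that this is tight if $\nabla^2_{bg}c$ is invertible at an interior point $(b^\circ,g^\circ)$.

For the upper bound, take $\gamma$-niches and let $R$ bound $\|\nabla_b^2c\|$. The functions $f_j(b)=c(b,g_j)-q_j+R|b|^2/2$ are convex. With $y_j=\nabla f_j(b_j)$ and $i\ne j$,
$$
f_i(b_i)\ge f_j(b_i)+\gamma\ge f_j(b_j)+\langle y_j,b_i-b_j\rangle+\gamma .
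$$
Adding the symmetric inequality gives $\langle y_i-y_j,b_i-b_j\rangle\ge2\gamma$. Following Minty [22], consider the points $b_i+y_i$. They are $\sqrt{8\gamma}$-separated and lie in a fixed bounded subset of $\mathbb R^k$, so there are $O(\gamma^{-k/2})$ of them.

For the lower bound, put $h(b)=c(b,g^\circ)+|b-b^\circ|^2/2$. The implicit function theorem gives a continuous $g(b)$ with $g(b^\circ)=g^\circ$ and $\nabla_bc(b,g(b))=\nabla h(b)$. On a small ball around $b^\circ$, the function $b'\mapsto h(b')-c(b',g(b))$ has Hessian at least $I/2$ and a critical point at $b$. Hence
$$
c(b,g(b))-h(b)\ge c(b',g(b))-h(b')+|b-b'|^2/4 .
$$
Every $2\sqrt\gamma$-separated subset of the ball therefore yields $\gamma$-niches.

**Softplus and low rank.** Dividing softplus by $\log2$ puts its values in a range $[1,K]$. We have $c=\varphi(\langle b,g\rangle)$ with $\varphi'(0)>0$, so the mixed Hessian $\varphi'I+\varphi''gb^{\top}$ is invertible for small $b$ and $g$.

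For $v=\langle b,g\rangle$, rescaling a context does not affect niches, so we normalize first coordinates to $1$. Then $c=\log(1+t)$, where $t$ is the inner product of the other $k-1$ coordinates. The mixed Hessian has determinant $(1+t)^{-k}\ne0$.

**Finitely many goods.** Clearly $D\le m$. Buyers who value one good at $K$ and the others at $1$ give equality for $\gamma\le L$.

**Two values.** By (1), the numbers $h_i$ differ by less than $\log2$. For $\gamma\le1$, at least $\gamma d/2$ of them lie in one half-open interval of length $\gamma$. For distinct $i,j$ in this group, (1) forces $v(b_i,g_i)=2$ and $v(b_j,g_i)=1$. The group is thus a single pair or an induced matching, and $\gamma d/2\le r$. In a random table, the expected number of induced matchings of size $r$ is at most $n^{2r}2^{-r^2}$.

## Appendix B. Omitted Proofs

### B.1 Proof of Proposition 1

The objective is continuous and strictly concave on a compact convex set. At its maximizer $P>0$, because $-P\log P$ has infinite slope at zero. The KKT conditions give $\eta\pi=(c-Q-H)_+$ for some function $H(b)$, and the constraint $E_g\pi=1$ forces $H=h_1$.

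If $Q(g)>Q(g')+L$, then (3) gives $\pi(b,g)\le\pi(b,g')$ for all $b$. Then $P(g)\le P(g')$, a contradiction. Together with $E_gP=1$, this proves the bounds on $P$.

The function $c(b,\cdot)-Q$ is at least $-L$ and has oscillation at most $2L$. Also $\min_g(c-Q-h_a)\le a\eta\le1$. These facts give the first two bounds involving $h_a$. The third holds because $|c(b,\cdot)-c(b',\cdot)|\le L$. ∎

### B.2 Proof of Proposition 2

Let $w(g)=\max_bF(b,g)$, attained at $b(g)$. Put $W=E_g[w\mathbf 1\{w\ge2\gamma\}]$. It suffices to prove $W\le8tD(\gamma)$, and we may assume $W>0$.

Draw $r=\lfloor W/(4t)\rfloor+1$ independent goods $g_i$ with density $w\mathbf 1\{w\ge2\gamma\}/W$ relative to $\nu$, and put $b_i=b(g_i)$. For any fixed $b\in\mathcal B_0$,
$$
\Pr\big[F(b,g_j)>w(g_j)/2\big]\le\frac{E_g[2F(b,g)]}{W}\le\frac{2t}W .
$$
Keep index $i$ if $F(b_i,g_j)\le w(g_j)/2$ for all $j\ne i$. By independence and a union bound, each index is kept with probability at least $1/2$. So some outcome keeps at least $r/2\ge W/(8t)$ indices. For distinct kept indices $i$ and $j$,
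$$
\big[c(b_j,g_j)-h(b_j)\big]-\big[c(b_i,g_j)-h(b_i)\big]\ge w(g_j)-w(g_j)/2\ge\gamma .
$$
The kept pairs are therefore $\gamma$-niches. ∎

### B.3 Proof of Proposition 3

Put $X'=X-Y$. By symmetry $\mathbb E[XY]=\mathbb EY^2$, so $\mathbb EX'^2\le\mathbb EX^2$. Split $F=F'+F''$ according to $X=X'+Y$. Jensen's inequality gives $\mathbb E(F''-1)^2\le\mathbb E(Y-1)^2$.

Let $U$ be the conditional mean of $F'$ given the pool. The subsets are independent, so $\mathbb E(F'-U)^2\le\mathbb EX^2/N$. To bound $U$, take the Hoeffding decomposition
$$
X'=\sum_{A\subseteq\{1,\dots,N\}}\big[f_{|A|}(\omega_A)+e_{|A|}(\omega_0;\omega_A)\big].
$$
Its terms are orthogonal, and each has mean zero in each of its arguments.

By construction $\sum_iX'(\omega_i;\omega_{-i})=0$. The component of this identity on an index set $A$ of size $a\le N$ is
$$
(N+1-a)f_a(\omega_A)+\sum_{i\in A}e_{a-1}(\omega_i;\omega_{A\setminus i})=0 .
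$$
Hence $f_0=0$ and $\|f_a\|_2\le\frac a{N+1-a}\|e_{a-1}\|_2$.

A given $a$-subset of the pool lies in a random $N$-subset with probability $\binom Na/\binom{2N}a\le2^{-a}$. By orthogonality,
$$
\mathbb EU^2=\sum_{a=1}^N\frac{\binom Na^2}{\binom{2N}a}\|f_a\|_2^2
\le\sum_{a=1}^N\frac{2^{-a}a}{N+1-a}\binom N{a-1}\|e_{a-1}\|_2^2
\le\frac9{8N}\,\mathbb EX^2 .
$$
The last step uses $a(N+1-a)\ge N$, $\ a^22^{-a}\le9/8$, and $\sum_a\binom N{a-1}\|e_{a-1}\|_2^2\le\mathbb EX'^2$.

Thus $\mathbb EF'^2\le\frac{17}{8N}\mathbb EX^2$. The claim follows from $(F-1)^2\le2F'^2+2(F''-1)^2$. ∎

### B.4 Proof of Theorem 2

Write $\psi=\gamma+\eta D(\gamma)\ge\eta$, and let $\lesssim$ hide factors polynomial in $K$. Every context used below lies in the support of $\mu$ or $\nu$, which justifies the last sentence of the theorem. A *random submarket* has independent buyers from $\mu$ and independent goods from $\nu$.

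Consider (2) in the population or in any submarket, and write $E'$ for averages in that market. For $1\le a\le M$, let $w=\max_{b\in\operatorname{supp}\mu}(c-Q-h_a)_+$. Propositions 1 and 2 give $w\le2L+1$ and $E'w\le8a\psi$. Therefore
$$
E'\max_{b\in\operatorname{supp}\mu}e^{c(b,g)-h_a(b)}\le E'[Pe^w]\le1+C_K\,a\psi. \tag{4}
$$

Let $p^*$ minimize the population LFW subject to $E_gp=1$. Replacing $p$ by $\min\{p,K\min p\}$ and renormalizing cannot increase LFW. So a minimizer exists with $\max p^*\le K\min p^*$, and then $1/K\le p^*\le K$. Define
$$
h^*(b)=\max_{g\in\operatorname{supp}\nu}\big(c(b,g)-\log p^*(g)\big),\qquad V=E_bh^*,\qquad z=h^*+\log p^*-c\in[0,2L].
$$
We bound $V-\mathrm{LNW}$ and $\mathrm{LFW}-V$ separately.

For the solution $(\pi,P)$ of (2), put $\xi=h_1-h^*$ and $\theta=\log(P/p^*)$. Define its *defect*
$$
\Delta=E'[\pi z]+\eta E'[\pi^2]+E'[P\theta-P+p^*].
$$
All three terms are nonnegative.

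**Lemma 1.** In a random submarket, $\mathbb E\Delta\lesssim\psi$ and $\mathbb E\,h_1(b_0)\le V$.

*Proof.* Equation (3) reads $\eta\pi=(-\xi-\theta-z)_+$. Multiplying by $\pi$ and averaging gives
$$
\Delta=-E'\xi+E'p^*-1. \tag{5}
$$
Since $|\theta|\le2L$, we have $P\theta-P+p^*=P(\theta-1+e^{-\theta})\gtrsim\theta^2$. Where $\pi>0$, we have $\xi=-\theta-z-\eta\pi$, and so $\xi^2\lesssim\theta^2+z+\eta\pi$. Multiplying this last inequality by $\pi$ and averaging, we obtain
$$
E'\theta^2+E'(P-p^*)^2+E'\xi^2\lesssim\Delta. \tag{6}
$$

First consider the population, whose solution we mark by $\circ$. Let $p(g)=\max_be^{c(b,g)-h_1^\circ(b)}$. Then $\max_gv/p\le e^{h_1^\circ}$, so minimality of $V$ gives $V\le E_bh_1^\circ+\log E_gp$. By (4) and (5),
$$\Delta^\circ=V-E_bh_1^\circ\lesssim\psi .$$

Now restrict $\pi^\circ$ to a random submarket. Let $\rho_i$ and $\tilde P_j$ be its row and column averages. Each is an average of $M=1/\eta$ conditionally independent terms, so
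$$
\mathbb E(\rho_i-1)^2\le\eta E[(\pi^\circ)^2]\lesssim\psi,\qquad
\mathbb E\big(\tilde P_j-p^*(g_j)\big)^2\le\eta E[(\pi^\circ)^2]+E_g(P^\circ-p^*)^2\lesssim\psi .
$$
The submarket solution satisfies $-\xi-\theta\le z+\eta\pi$ at every pair. Multiply by $\pi^\circ$ and average. Using (5), $p^*\theta\le P-p^*$ and $2\pi\pi^\circ\le\pi^2+(\pi^\circ)^2$, we get
$$
\Delta\le E'[(\rho-1)\xi]+E'[(\tilde P-p^*)\theta]+E'[\pi^\circ z]+\frac\eta2E'[(\pi^\circ)^2]+\frac\Delta2 .
$$
Take expectations and apply Cauchy–Schwarz and (6). This gives $\mathbb E\Delta\lesssim\sqrt{\psi\,\mathbb E\Delta}+\psi$, hence $\mathbb E\Delta\lesssim\psi$. Finally, (5) and symmetry give $\mathbb E\,h_1(b_0)=V-\mathbb E\Delta\le V$. ∎

**Lemma 2.** For a positive allocation $x$, put $s(g)=E_bx$ and $\kappa(b)=E_g[p^*x]$. Then
$$
V-\mathrm{LNW}(x/s)\lesssim E_g(s-1)^2+E_b\frac{(\kappa-1)^2}\kappa+E[xz].
$$

*Proof.* The left side equals $-E_b\log E_g[p^*x\,e^{-z-\log s}]$. Put $\zeta=E_g[p^*xz]$ and $\lambda=E_g[p^*x\log s]$. Jensen's inequality with weights $p^*x/\kappa$ bounds the left side by $E_b[-\log\kappa+(\zeta+\lambda)/\kappa]$.

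Write $\chi=(\kappa-1)^2/\kappa$. Then
$$
-\log\kappa\le1-\kappa+\chi,\qquad
\frac\zeta\kappa\le2\zeta+4L\chi,\qquad
\frac\lambda\kappa\le\lambda+\frac\chi2+\frac12E_g[p^*x\log^2s].
$$
For the second inequality, note that $\zeta/\kappa\le2L$ always, and that $\chi\ge1/2$ when $\kappa<1/2$. The third uses $\lambda(1-\kappa)\le\frac12\lambda^2+\frac12(1-\kappa)^2$ and $\lambda^2\le\kappa E_g[p^*x\log^2s]$.

Now average over $b$. We have
$$E_b[1-\kappa+\lambda]=E_g[p^*(1-s+s\log s)],\qquad E[p^*x\log^2s]=E_g[p^*s\log^2s].$$
Both $1-s+s\log s$ and $s\log^2s$ are at most $(s-1)^2$. ∎

**The allocation.** For independent $b\sim\mu$ and $g\sim\nu$, every term of $\bar x(b,g)$ comes from a random submarket. Since $X\le K\pi$, Lemma 1 gives $\eta\,\mathbb EX^2\lesssim\psi$ and $\mathbb E[Xz]\lesssim\psi$. Hence
$$
\eta\,\mathbb EE[\bar x^2]\lesssim\psi,\qquad\mathbb EE[\bar xz]\lesssim\psi. \tag{7}
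$$

Let $\bar s$ and $\bar\kappa$ be the quantities of Lemma 2 for $\bar x$. Condition on the goods $(g,J_{r'})$ and apply Proposition 3 to $X$ as a function of the buyers. Here $Y=\frac1M\sum_i\pi_{i0}/P_0=1$.

Next condition on the buyers $(b,I_r)$ and apply Proposition 3 to $p^*X$ as a function of the goods. Here $Y=\frac1M\sum_j\pi_{0j}\,p^*(g_j)/P_j$. By Jensen's inequality, symmetry among the buyers, (6) and Lemma 1,
$$
\mathbb E(Y-1)^2\le\mathbb E\,E'\big[P(p^*/P-1)^2\big]\lesssim\psi .
$$
Averaging over $r'$ in the first case and over $r$ in the second gives
$$
\mathbb EE_g(\bar s-1)^2\lesssim\psi,\qquad\mathbb EE_b(\bar\kappa-1)^2\lesssim\psi. \tag{8}
$$

If $\phi(b)=1$, then the held-out average of $p^*\bar x(b,\cdot)$ is below $1/2$. Given $\bar x$, that average has mean $\bar\kappa(b)$ and variance at most $K^2E_g[\bar x^2]/N$. So Chebyshev's inequality, (7) and (8) give $\mathbb EE_b\phi\lesssim\psi$.

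For $\hat x$ we have $s=\bar s+E_b\phi+\eta$ and $\kappa=\bar\kappa+\phi+\eta$. Consequently
$$
\mathbb E\big[E_g(s-1)^2+E_b(\kappa-1)^2+E[\hat xz]\big]\lesssim\psi ,
$$
which includes the claimed bound on the clearing error.

It remains to control $(\kappa-1)^2/\kappa$ where $\kappa<1/2$. There $\phi=0$, $\ \bar\kappa<1/2$, and the ratio is at most $1/(\bar\kappa+\eta)$. Markov's inequality gives
$$\Pr[\phi(b)=0\mid\bar x]\le2K\,E_g\bar x\le2K^2\bar\kappa(b).$$
So this case contributes at most $2K^2\,\mathbb EE_b\mathbf 1\{\bar\kappa<1/2\}$, which is $\lesssim\psi$ by (8). Lemma 2 now yields
$$
\mathbb E\big[V-\mathrm{LNW}(\hat x/E_b\hat x)\big]\lesssim\psi. \tag{9}
$$

For the prices we need stability. As in [21], it follows from monotonicity and a conservation law, here the conservation of money. Put $\Lambda=3K^2$, so that $1+2\Lambda\le M$.

**Lemma 3.** Suppose two submarkets differ only in buyer $0$, or only in good $0$. Then their levels satisfy $h'_{a+\Lambda}(b)\le h_a(b)$ for all $b$ and all $0<a\le M$.

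*Proof.* Let $J$ be the set of unchanged goods with $Q_j>Q'_j$, and consider an unchanged buyer $i$. If $h_1(b_i)\ge h'_1(b_i)$, then (3) gives $\pi_{ij}\le\pi'_{ij}$ for $j\in J$. Otherwise, it gives $\pi_{ij}\ge\pi'_{ij}$ for all unchanged $j\notin J$. Both rows sum to $M$. In either case, then, $\sum_{j\in J}(\pi_{ij}-\pi'_{ij})$ is at most $0$ if a buyer was changed, and at most $\pi'_{i0}$ if a good was changed.

Averaging over all buyers shows that $\sum_{j\in J}(P_j-P'_j)$ is at most $1$ if a buyer was changed, and at most $P'_0\le K$ if a good was changed. Exchange the roles of the two submarkets and use $P,P'\ge1/K$. This gives $\sum_j|Q_j-Q'_j|\le2K^2$ over the unchanged goods.

By Proposition 1, a changed good contributes at most $3L+1\le K^2$ to the following sum. Hence
$$
\sum_j\big(c(b,g_j)-Q'_j-h_a(b)\big)_+\le a+3K^2 ,
$$
where the sum runs over the goods of the primed submarket. The same sum at level $h'_{a+\Lambda}(b)$ equals $a+\Lambda$. It is strictly decreasing in the level wherever it is positive, so the claim follows. ∎

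**The prices.** Replace buyer $0$ of the base submarket by a fresh $b\sim\mu$. Lemma 3 gives $\hat h(b)\le h'_1(b)$, and the new submarket is again random. By Lemma 1,
$$
\mathbb EE_b\hat h\le V. \tag{10}
$$

Instead replace good $0$ by a fresh $g\sim\nu$. Lemma 3 gives $h'_{1+2\Lambda}\le\hat h$, so
$$\hat p(g)\le\max_{b\in\operatorname{supp}\mu}\exp\big(c(b,g)-h'_{1+2\Lambda}(b)\big).$$
The goods of the new submarket are exchangeable, so (4) gives
$$
\mathbb EE_g\hat p\le1+C_K\psi. \tag{11}
$$

Finally, add a fresh $b'_0\sim\mu$ to the held-out buyers. For $0\le i\le N$, put
$$
u_i=\max_{g\in\operatorname{supp}\nu}\Big[c(b'_i,g)-\hat h(b'_i)-\max_{l\ne i}\big(c(b'_l,g)-\hat h(b'_l)\big)\Big]\le2L .
$$
The buyers with $u_i\ge\gamma$, paired with their maximizing goods, satisfy (1). So there are at most $D(\gamma)$ of them. Given $\hat h$, the $M$ buyers are exchangeable, and therefore $\mathbb Eu_0\le\gamma+2L\eta D(\gamma)$.

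Since $\log\max_gv(b'_0,g)/\hat p(g)=\hat h(b'_0)+u_0$, equations (10) and (11) give
$$
\mathbb E\,\mathrm{LFW}(\hat p/E_g\hat p)=\mathbb EE_b\hat h+\mathbb Eu_0+\mathbb E\log E_g\hat p\le V+C_K\psi .
$$
Adding (9) proves Theorem 2. ∎

### B.5 Proofs of Theorems 3 and 4

**The markets.** Let $\gamma\le1$ and take $d\ge2$ $\gamma$-niches. Put $w_{ij}=\exp(c(b_i,g_j)-h_i-q_j)$, so that $w_{ii}=1$ and $w_{ij}\le e^{-\gamma}$ for $i\ne j$. Fix supplies $\nu_j\propto e^{-q_j}$. For $\sigma\in\{0,1\}^d$ and $0<\delta\le1/10$, take budgets
$$\mu_i=e^{\delta\sigma_i}/Z_\sigma\ge\frac1{2d},$$
where $Z_\sigma$ normalizes.

An exponential tilt by $\delta f$ has KL divergence, in either direction, at most $\delta^2/2$ times the largest variance of $f$ along the tilt. Hence $\mathrm{KL}(\mu\,\|\,\text{uniform})\le\delta^2$. Likewise, the budget distributions of two patterns that differ in one coordinate have divergence at most $\delta^2/d$.

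**Decomposing the gap.** Fix a positive pair $(x,p)$. After projection, buyer $i$ receives the fraction
$$y_{ij}=\frac{\mu_ix_{ij}}{\sum_l\mu_lx_{lj}}$$
of good $j$. The whole supply of good $j$ costs $r_j=\nu_jp_j/E_gp$, which does not depend on $\sigma$. Define
$$
U_i=\sum_jw_{ij}y_{ij},\qquad\kappa_i=\sum_jr_jy_{ij},\qquad\beta_i=\max_j\frac{w_{ij}}{r_j},\qquad t_i=\log\frac{\kappa_i}{\mu_i}.
$$
Since $\sum_i\kappa_i=1$,
$$
\mathrm{NG}=\sum_i\mu_i\log\frac{\mu_i\beta_i}{U_i}
=\sum_i\mu_i(e^{t_i}-1-t_i)+\sum_i\mu_i\log\frac{\kappa_i\beta_i}{U_i}. \tag{12}
$$
Every summand on the right is nonnegative. Call $i$ *mispriced* if $|t_i|\ge0.15\delta$. Then $e^{t_i}-1-t_i\ge\delta^2/150$, so
$$
\text{the fraction of mispriced indices is at most }300\,\mathrm{NG}/\delta^2. \tag{13}
$$

Let $\tau=\frac1d\sum_{i\ne j}y_{ij}$ measure trade across niches. From $\beta_i\ge1/r_i$ and $\mathrm{KL}(\mu\|r)\ge0$ we get $\mathrm{NG}\ge-\sum_i\mu_i\log U_i$. Jensen's inequality gives
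$$
\sum_i\mu_i\log U_i\le\log\Big(\frac1d\sum_iU_i\Big)+\mathrm{KL}(\mu\,\|\,\text{uniform})\le-\frac{\gamma\tau}2+\delta^2 .
$$
Thus $\tau\le2(\mathrm{NG}+\delta^2)/\gamma$.

Call $i$ *regular* if each of $1-y_{ii}$, $\ \sum_{j\ne i}y_{ij}$ and $\log(\kappa_i\beta_i/U_i)$ is at most $1/100$. The first two quantities have average $\tau$ over $i$, and by (12) the third has average at most $2\,\mathrm{NG}$. Therefore
$$
\text{the fraction of irregular indices is at most }600(\mathrm{NG}+\delta^2)/\gamma. \tag{14}
$$

**Changing the budgets.** Evaluate the same pair $(x,p)$ under another pattern $\sigma'$. Direct substitution gives
$$
e^{t'_i-t_i}=\frac{Z_{\sigma'}}{Z_\sigma}\sum_j\frac{r_jy_{ij}}{\kappa_i}\cdot\frac1{R_j},
\qquad R_j=\sum_ly_{lj}\,e^{\delta(\sigma'_l-\sigma_l)} .
$$
Both sums are weighted averages of numbers in $[e^{-\delta},e^\delta]$. If such an average puts weight at least $1-\lambda$ on one term, then its logarithm is within $\lambda(e^{2\delta}-1)\le3\lambda\delta$ of the logarithm of that term.

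If $i$ is regular under $\sigma$, then $y_{ii}\ge0.99$ and
$$\frac{r_iy_{ii}}{\kappa_i}\ge\frac{y_{ii}}{\kappa_i\beta_i}\ge e^{-0.01}\,\frac{y_{ii}}{U_i}\ge0.98 .$$
Applying the preceding estimate to both averages, we obtain
$$
\Big|t'_i-t_i-\log\frac{Z_{\sigma'}}{Z_\sigma}+\delta(\sigma'_i-\sigma_i)\Big|\le\frac\delta{10}. \tag{15}
$$

**Proof of Theorem 3.** Take any finite $d$ with $2\le d\le D(\gamma)$, and let $\delta^2=\min\{\gamma/4800,\ d/(2T)\}$. Choose $\sigma$ and $i$ independently and uniformly, and obtain $\sigma'$ by flipping coordinate $i$. Let $\bar\varepsilon$ be the learner's expected gap under $\sigma$. If $\bar\varepsilon>\delta^2$ we are done, so assume $\bar\varepsilon\le\delta^2$. By (14), $i$ is then irregular under $\sigma$ with probability at most $1/4$.

By Pinsker's inequality, the samples under $\sigma$ and $\sigma'$ have total variation distance at most $\sqrt{T\delta^2/(2d)}\le1/2$. Couple the two runs so that their outputs agree with probability at least $1/2$. With probability at least $1/4$, the outputs agree and $i$ is regular.

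Since $d\ge2$, we have $|\log(Z_{\sigma'}/Z_\sigma)|\le\log\frac{1+e^\delta}2\le0.6\delta$. On the event above, (15) gives $|t'_i-t_i|\ge0.3\delta$, so $i$ is mispriced in at least one run. The pairs $(\sigma,i)$ and $(\sigma',i)$ have the same law, so (13) yields $600\bar\varepsilon/\delta^2\ge1/4$. Hence $\bar\varepsilon\ge\delta^2/2400$. Taking the supremum over $d$ completes the proof. ∎

**Proof of Theorem 4.** The claim is trivial for $d=1$, so let $d\ge2$. Take $\delta^2=12000\varepsilon$ and $\gamma=C_0\varepsilon$, with $C_0\ge12000\cdot12001$. Consider the patterns with exactly $\lfloor d/2\rfloor$ ones. There are at least $2^d/(d+1)$ of them, and all have the same $Z_\sigma$.

Suppose one pair $(x,p)$ has gap at most $\varepsilon$ under both $\sigma$ and $\sigma'$. By (15), every coordinate where they differ is irregular under $\sigma$ or mispriced under one of the two patterns. By (13) and (14), there are at most $d/10$ such coordinates. A Hamming ball of radius $d/10$ has at most $2^{d/2}$ points, so one pair serves at most $2^{d/2}$ patterns. Therefore $2^S\ge2^{d/2}/(d+1)$. ∎

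### B.6 Proof of Theorem 1

If $\gamma\in(0,1]$ and $D(\gamma)-1\ge\gamma T$, then $D(\gamma)\ge2$, and Theorem 3 gives $\mathrm{NG}^*(T)\ge c_0\gamma$. This proves the lower bound.

For the upper bound, the output $x\equiv1$, $p\equiv1$ always has gap at most $L$. This settles the case $\gamma_T=1$. Otherwise take $\gamma\in(\gamma_T,1]$, so that $D(\gamma)-1<\gamma T$.

Suppose $D(\gamma)\ge2$. Then $D(\gamma)/T\le2\gamma$ and $\gamma>1/T$. If $T\ge3\lceil6K^2\rceil$, Theorem 2 with $N=\lfloor T/3\rfloor$ gives a gap of at most $C_K\gamma$. For smaller $T$, the constant output has gap at most $L\le LT\gamma\le C_K\gamma$.

Suppose $D(\gamma)=1$. Then
$$c(b,g)+c(b',g')-c(b,g')-c(b',g)<2\gamma$$
for all contexts, since otherwise $(b,g)$ and $(b',g')$ would be $\gamma$-niches. Fix any $b_0$, and output $x\equiv1$ and $p=v(b_0,\cdot)$. For each $b$, the ratio $v(b,\cdot)/p$ varies by a factor of at most $e^{2\gamma}$. After normalizing $p$, we have $E_gv\ge\min_gv/p$. So the gap is at most $2\gamma$.

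Letting $\gamma\downarrow\gamma_T$ completes the proof. ∎
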